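# Submatrix detection over an inexact background: Near-sharp rates and the limits of scanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knight and Chhor determined the minimax rate for detecting an elevated $s_1\times s_2$ submatrix of a $d_1\times d_2$ Gaussian matrix when every other mean is exactly zero. We ask how much of their rate survives when the null hypothesis only bounds the means by $\varepsilon$. For all $\varepsilon\ge0$ and all shapes with $s_1\le s_2$ and $s_i\le d_i/4$, we find the separation rate when the alternative leaves the means outside the submatrix free. We also find it when those means are at least $-\varepsilon$, provided that $d_1\ge s_1^{2+\alpha}$ or that $\varepsilon$ is not too small. The bounds are non-asymptotic. They match up to a factor $\log^3(ed_1d_2)$, and up to constants whenever the rate is below $s_1^{-1/2}$ by a fixed power of $d_1d_2$. An explicit family of imbalanced shapes has infinitely many phases, in which the rate grows like $\varepsilon^{1/5},\varepsilon^{1/7},\varepsilon^{1/9},\dots$. For this family and a suitable $\varepsilon$, every test that scans over sets of $s_1$ rows is suboptimal by a polynomial factor, however it is calibrated.

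## 1 Introduction

Submatrix detection asks whether a noisy matrix contains a block of entries with elevated mean. Butucea and Ingster (2013) solved the problem for balanced blocks, and Knight and Chhor (2026) obtained the minimax rate for all shapes. For imbalanced blocks, their tests run through the possible sets of rows and pool weak evidence across the columns. This can detect signals far too weak for the classical scan over blocks.

These results assume that all means outside the block are exactly zero. Since the gain comes from pooling many entries, small errors in this assumption can accumulate. We determine how far the assumption can be relaxed and what replaces the rate beyond that point.

We observe
$$\mathbf Y=\mathbf X+\mathbf E\in\mathbb R^{d_1\times d_2},$$
where $\mathbf X$ is deterministic and $\mathbf E$ has independent $N(0,1)$ entries. Throughout,
$$s_1\le s_2,\qquad s_1\le d_1/4,\qquad s_2\le d_2/4. \tag{1}$$
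The first condition can always be arranged by transposing. Given a tolerance $\varepsilon\ge0$, the null hypothesis is
$$\Theta_0=\{\mathbf X:\ |\mathbf X_{iq}|\le\varepsilon\text{ for all }i,q\}.$$
We consider two alternatives:
$$\Theta_\pm(\mu)=\{\mathbf X:\ \text{some }s_1\times s_2\text{ submatrix has all entries}\ge\mu\},$$
$$\Theta_+(\mu)=\{\mathbf X\in\Theta_\pm(\mu):\ \mathbf X_{iq}\ge-\varepsilon\text{ for all }i,q\}.$$
We call these the *free* and *one-sided* models. The free model assumes nothing outside the block. The one-sided model forbids substantial negative means. Both contain the alternative of Knight and Chhor.

**Definition 1.** For $\bullet\in\{+,\pm\}$, the risk of a possibly randomized test $\Delta$ is
$$\mathcal R_\bullet(\Delta,\mu)=\sup_{\mathbf X\in\Theta_0}\mathbb P_{\mathbf X}(\Delta=1)+\sup_{\mathbf X\in\Theta_\bullet(\mu)}\mathbb P_{\mathbf X}(\Delta=0).$$

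**Definition 2.** Fix $\eta\in(0,1/2)$. The minimax separation rate is
$$\mu^*_\bullet=\inf\{\mu>0:\ \inf_\Delta\mathcal R_\bullet(\Delta,\mu)\le\eta\}.$$

### 1.1 Prior work

For an exactly zero background, Theorem 1 of Knight and Chhor (2026) gives the rate
$$\mu_{\rm KC}^2\asymp(\psi_{12}+\psi_{21})\wedge\phi_{12}\wedge\phi_{21}, \tag{2}$$
where
$$\psi_{12}=\frac1{s_1}\log\Big(1+\frac{d_2}{s_2^2}\log\Big(e\binom{d_1}{s_1}\Big)\Big),\qquad \phi_{12}=\frac{d_1}{s_1^2}\log\Big(1+\frac{d_2}{s_2^2}\Big),$$
and $\psi_{21},\phi_{21}$ are obtained by exchanging the indices.

Zheng and Wang (2027) show that adaptation to the shape costs only a constant, and they also treat multiple and signed blocks. Goswami and Mukherjee (2026) study the asymptotics of the minimax risk, and Oren-Loberman et al. (2026) allow inhomogeneous blocks. In these problems the null hypothesis is a single distribution.

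Testing an approximate null hypothesis is known as tolerant testing. It has been studied for Gaussian sequences by Ingster (2001) and Kania et al. (2025), and for discrete distributions by Canonne et al. (2022). Blanchard, Carpentier and Gutzeit (2018) consider convex null hypotheses. Those problems have no hidden set of rows, which is the source of the new phases found here. We know of no earlier minimax rates for submatrix detection with the null $\Theta_0$.

Our proofs borrow several ideas. Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Matching Gaussian moments along a hidden direction is due to Diakonikolas, Kane and Stewart (2017). Bounded statistics with a prescribed mean function appear in Carpentier and Verzelen (2019). Our entropy bound is a form of Maurey's empirical method (Pisier, 1981). Higher moments are used to produce short candidate lists in list-decodable estimation (Diakonikolas, Kane and Stewart, 2018).

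### 1.2 Our contributions

1. We give an explicit formula for the rate (Theorem 1). In the free model it holds for every shape in (1). In the one-sided model the lower bound needs one of two further conditions. The formula is sharp up to logarithms, and up to constants when the rate is polynomially below $s_1^{-1/2}$.

2. For polynomially imbalanced blocks with sparse rows, we show that (2) persists in the one-sided model exactly up to a tolerance of order $\sqrt{\log(ed_1/s_1)/d_2}$ (Corollary 1). We also exhibit shapes with infinitely many fractional-power phases in the free model (Corollary 2).

3. When $d_1\ge s_1^4$ and $d_1$ is large, we prove a separate lower bound for all tests that scan over row sets (Proposition 2). It can exceed the minimax rate polynomially. Our test avoids this loss by comparing row sets with one another and discarding redundant ones.

Section 2 states the main theorem, Section 3 describes the test, and Section 4 compares the rates. Proofs follow the discussion.

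### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and
$$p=s_2/d_2,\qquad L=\log(ed_1/s_1).$$
The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The uniform law on $[-\sigma,\sigma]$ is $U_\sigma$. The $i$th moment of a signed measure $\omega$ is $M_i(\omega)$. Constants may depend on $\eta$, and on $\alpha$ when it appears in a hypothesis. We drop the subscript $\bullet$ in statements that apply to both models.

## 2 Main result

For an integer $j\ge1$ and $h\ge1$, define
$$B_j(h)=\varepsilon\Big(\frac{d_2}{s_2\,h^{\lfloor j/2\rfloor}}\Big)^{1/j},\qquad V_j(h)=\frac1{\sqrt{s_1}}\Big(\frac{d_2\,hL}{s_2^2}\Big)^{1/(2j)}.$$
Let $\mathcal J_+=\{1,2,3,\dots\}$ and $\mathcal J_\pm=\{2,4,6,\dots\}$, and set
$$\rho_\bullet=\varepsilon\ \vee\ \max_{h\in[s_1]}\ \inf_{j\in\mathcal J_\bullet}\ \big[B_j(h)\vee V_j(h)\big]. \tag{3}$$
Finally, put
$$\theta=\sqrt{s_1}\,\rho,\qquad K=\frac{\log(ed_1d_2)}{\log(e\vee\theta^{-2})}.$$
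Since $s_1V_j(h)^2\ge1/d_2$, we always have $1\le K\le\log(ed_1d_2)$. Moreover, $K$ is bounded if $\theta\le(d_1d_2)^{-\alpha}$ for a fixed $\alpha>0$.

**Theorem 1.** *Assume (1) and let $\varepsilon\ge0$. There are constants $c,C>0$ with the following properties.*

1. *In the free model, $\mu^*\ge c\rho/K$. The same bound holds in the one-sided model if either*
$$\text{(a)}\ \ d_1\ge s_1^{2+\alpha}\text{ for a fixed }\alpha>0,\qquad\text{or}\qquad\text{(b)}\ \ \varepsilon\ge\rho_+\Big(\frac{s_1}{d_1}\vee\frac{s_2}{d_2}\Big).$$
2. *In both models, $\mu^*\le CK^2\rho$.*

To read (3), split the rows of the block into $h$ groups. Suppose that, in each column, the background is constant within groups and independent between them. Such a background hides the true row set among roughly $e^{hL}$ candidates.

The $j$th moment of the column means then rises above the noise when $\mu$ exceeds $V_j(h)$. The background can imitate this moment until $\mu$ exceeds $B_j(h)$. Increasing $h$ creates more candidates, but it also makes the background average out. The maximum over $h$ balances these effects. In the free model, negative entries can cancel all odd moments.

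## 3 Upper bounds

Let $A\ge20$ be a large constant depending on $\eta$. If $\theta>1/(24A\sqrt K)$, we take $\Delta^*$ to be the classical scan test, with its threshold raised by $\varepsilon$. For the rest of this section, assume
$$\delta:=24A\sqrt K\,\theta\le1. \tag{4}$$

**The schedule.** Start with $h_1=s_1$. Given $h_t$, use (3) to choose $j_t\in\mathcal J$ with
$$B_{j_t}(h_t)\vee V_{j_t}(h_t)\le2\rho. \tag{5}$$
If $B_{j_t}(1)\le2\rho$, stop and set $T=t$. Otherwise let $h_{t+1}$ be the largest integer $h<h_t$ with $B_{j_t}(h)>2\rho$. Appendix B shows that $T\le2K$.

**Comparing two row sets.** Let $S,S'$ each have size $s_1$ or be empty. Put $\tau=4\sqrt{K/s_1}$ and
$$x_q(S)=\frac1{s_1}\sum_{i\in S}\mathbf X_{iq},\qquad u_q=\frac{x_q(S)-x_q(S')}{\tau},\qquad z_q=\frac{x_q(S)+x_q(S')+2\varepsilon}{\tau}.$$
With $m=\lfloor j/2\rfloor$, define
$$Q_j(S,S')=\sum_{q=1}^{d_2}\big(1-e^{-u_q^2/(4m)}\big)^m\,\big(2\Phi(z_q)-1\big)^{j-2m}. \tag{6}$$
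A factor with exponent zero is omitted.

To estimate (6), draw independent standard Gaussian matrices $\mathbf G_1,\dots,\mathbf G_{2T}$ with average $\bar{\mathbf G}$. The matrices $\mathbf Y+\sqrt{2T}(\mathbf G_a-\bar{\mathbf G})$ are independent, with mean $\mathbf X$ and entrywise variance $2T\le4K$. Stage $t$ uses two fresh copies.

These copies give independent unbiased Gaussian estimates of $u_q$ and $z_q$, with variances at most one. Add independent noise to make the variances equal to one. Now expand the first factor in (6) by the binomial theorem and use
$$\mathbb E\Big[\frac{e^{-a(u+Z)^2/(1-2a)}}{\sqrt{1-2a}}\Big]=e^{-au^2}\quad(0\le a\le\tfrac14),\qquad \mathbb E\,\mathrm{sign}(z+Z)=2\Phi(z)-1.$$
For each unordered pair, this gives an unbiased estimator $\widehat Q_j(S,S')$. It is a sum of $d_2$ independent terms, each bounded by $2^j$ in absolute value. Call two distinct sets *similar at stage $t$* if
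$$\widehat Q_{j_t}(S,S')\le2s_2(A\theta)^{j_t}.$$

**The test $\Delta^*$.** Let $\mathcal L_1$ be the list of all row sets of size $s_1$.

1. At each stage $t<T$, choose a maximal sublist $\mathcal L_{t+1}\subset\mathcal L_t$ with no two similar members. Reject if $|\mathcal L_{t+1}|>e^{9h_{t+1}L}$.
2. At stage $T$, reject if some member of $\mathcal L_T$ is not similar to $\emptyset$. Otherwise accept.

**Proposition 1.** *Assume (1). In either model, $\mathcal R(\Delta^*,\mu)\le\eta$ whenever $\mu\ge CK^2\rho$.*

## 4 Comparison with existing results

### 4.1 Relation to Knight and Chhor

Wherever the classical scan test attains (2), that rate tolerates a background of its own order, since one only has to shift the threshold. The polynomial gains for imbalanced blocks are more fragile.

**Corollary 1.** *Assume (1), and suppose that $d_1\ge s_1^{2+\alpha}$ and $s_1Ld_2/s_2^2\le(d_1d_2)^{-\alpha}$. Put*
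$$\mu_0=\frac{\sqrt{d_2L}}{s_2},\qquad \mu_1=\Big(\frac{\mu_0^2}{s_1}\Big)^{1/4}\ge(d_1d_2)^{\alpha/4}\mu_0.$$
*Then $\mu_{\rm KC}\asymp\mu_0$, and for $0\le\varepsilon\le p\mu_1$,*
$$\mu_+^*\asymp\mu_0\vee\frac{\varepsilon}{p},\qquad\mu_\pm^*\asymp\mu_1.$$

The rate $\mu_+^*$ is nondecreasing in $\varepsilon$. Hence, as $d_1d_2\to\infty$ in this regime, it stays of order $\mu_{\rm KC}$ if and only if $\varepsilon\lesssim\sqrt{L/d_2}$. The value $\mu_1$ has the form familiar from sparse principal component detection (Berthet and Rigollet, 2013).

### 4.2 An imbalanced example

When $s_1=1$, formula (3) alternates between being constant and being linear in $\varepsilon$. The maximum over $h$ produces other exponents.

**Corollary 2.** *Let $d_1=d_2=n^4$, $s_1=n$ and $s_2=n^3$. Fix an integer $m\ge1$ and a number $x$ with*
$$\frac1{m+1}\le x<\frac1{2m}+\frac1{2m+2}.$$
*If $\varepsilon=n^{-1/2-x}$, then as $n\to\infty$,*
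$$\mu^*_\pm\asymp n^{-1/2}\big(\varepsilon^2\,n^{1/m-1}\log n\big)^{1/(4m+6)},$$
*with constants depending also on $m$ and $x$.*

Thus every power $\varepsilon^{1/(2m+3)}$ occurs for this one family of shapes.

### 4.3 Tests that scan over row sets

Call a test a *row scan* if it has the form
$$\Delta=\max_{|J|=s_1}\Delta_J,$$
where each $\Delta_J$ is an arbitrary test based on the rows in $J$. This class contains the scan test of Butucea and Ingster. It also contains the Bonferroni corrected linear and truncated $\chi^2$ tests of Knight and Chhor that maximize over row sets, with any thresholds.

**Proposition 2.** *Assume (1) and $d_1\ge s_1^4\vee C$. In either model, every row scan has risk greater than $\eta$ when*
$$\mu\le c\rho^{\rm sc},\qquad\text{where}\qquad \rho^{\rm sc}=\inf_{j\in\mathcal J}\big[B_j(1)\vee V_j(s_1)\big].$$

A row scan therefore pays the worst background term and the worst noise term simultaneously. In (3), both terms must use the same $h$.

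For the shape in Corollary 2 and $\varepsilon=1/n$, we have $B_2(1)=n^{-1/2}$, $V_3(n)\ge n^{-2/3}$ and $V_4(n)\ge n^{-5/8}$. Using $\mu_+^*\le\mu_\pm^*$, we obtain the following comparison.

| Model | Minimax rate | Signal needed by every row scan |
|---|---|---|
| Free | $\asymp n^{-7/10}(\log n)^{1/10}$ | $\gtrsim n^{-5/8}$ |
| One-sided | $\lesssim n^{-7/10}(\log n)^{1/10}$ | $\gtrsim n^{-2/3}$ |

## 5 Discussion

### 5.1 Discussion on the proposed test

A row scan must guard against a background shared by many rows. In that case a vast number of row sets have the same column means, and some of them also have very unusual noise. Our test recognizes such sets as similar and keeps only a few representatives. Fresh noise then faces a much smaller union bound. This makes a higher moment visible, which shortens the list again.

### 5.2 Conclusion and future work

Relaxing the zero-background assumption changes both the rate and the form of an optimal test. Two gaps remain. First, we have not identified the logarithmic factors when $K$ is unbounded. Second, when (a) and (b) both fail, the one-sided model can be easier than (3) suggests, as the linear test shows at $\varepsilon=0$. We leave its rate in that regime open. Our test starts from all row sets, and we make no claim of computational efficiency.

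# Supplementary Material

## A Proof of lower bound

Both lower bounds use the following reduction. Suppose that one prior is supported in $\Theta_0$ and another gives probability at least $1/2$ to $\Theta(\mu)$. If $P_0,P_1$ are the resulting laws of $\mathbf Y$, then
$$\mathcal R(\Delta,\mu)\ge\tfrac12+P_0(\Delta=1)-P_1(\Delta=1)\ge\tfrac12-\mathrm{TV}(P_0,P_1). \tag{7}$$
Our alternative priors elevate each column independently with probability at least $p$. Since $s_2$ is a median of $\mathrm{Bin}(d_2,p)$, at least $s_2$ columns are elevated with probability at least $1/2$. The lemmas used below are proved in Appendix C.

### A.1 Proof of Theorem 1, part 1

Set $\mu=c\rho/K$ with $c$ small. If $\mu\le\varepsilon$, the hypotheses overlap, so assume $\mu>\varepsilon$. Then $\rho>\varepsilon$. Fix a maximizer $h$ in (3), so that $B_j(h)\vee V_j(h)\ge\rho$ for all $j\in\mathcal J$.

As $j\to\infty$, we have $B_j(h)\to\varepsilon/\sqrt h<\rho$ and $V_j(h)\to s_1^{-1/2}$. Hence $\theta\le1$, and there is a least $k\in\mathcal J$ with $B_k(h)<\rho$. Let $j$ be its predecessor in $\mathcal J\cup\{0\}$, and let $m=\lfloor j/2\rfloor$. Then
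$$d_2p^2\theta^{2k}\le hL,\qquad\text{and}\qquad ph^m\rho^j\le\varepsilon^j\ \text{ if }j\ge1. \tag{8}$$
We have $k\ge2$ in the free model. The same is true under (b), since then $B_1(h)\ge\rho$.

**Step 1: the hidden direction.** Put $g=\lceil s_1/h\rceil$ and $b=\lfloor d_1/(2s_1)\rfloor\ge2$. Since $gh\le2s_1$, we can form $h$ batches, each containing $b$ groups of $g$ rows, with all groups disjoint.

Our mean matrices vanish on the remaining rows. Each column is constant on every group, so it is described by a vector $x\in\mathbb R^{hb}$. The normalized group sums, distributed as $N(\sqrt g\,x,I)$, are sufficient.

Choose one group uniformly from each batch, independently, and let $v\in\mathbb R^{hb}$ equal $1$ on the chosen groups. On the other groups, set

- $v=0$ in the one-sided model under (a);
- $v=-1/(b-1)$ in the free model, and in the one-sided model under (b).

In both cases $\|v\|_2$ is deterministic, $h\le\|v\|_2^2\le2h$ and $\|v\|_1\le2h$. The projection $P_v$ onto $v^\perp$ therefore satisfies $\|P_v\zeta\|_\infty\le3\|\zeta\|_\infty$.

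**Step 2: the priors.** Let $N=\lceil2K\rceil$ and take the law $\gamma$ from Lemma 2. Set
$$\sigma_0=\frac{\varepsilon}{540N}\,\mathbf 1\{j\ge1\},\qquad\sigma=\frac{\sigma_0}{\|v\|_2}.$$
If $j\ge1$, then $\sigma\ge\varepsilon/(2300K\sqrt h)$. For small $c$, (8) thus implies the hypothesis of Lemma 3. Let $\omega$ be the signed measure from that lemma, and let $\gamma_\sigma$ be the image of $\gamma$ under multiplication by $\sigma$.

Independently for each column $q$, draw $\zeta_q\sim\gamma^{\otimes hb}$ and $t_q\sim\gamma_\sigma+\omega$. The null and alternative priors are, respectively,
$$x_q=\sigma_0\zeta_q\qquad\text{and}\qquad x_q=t_qv+\sigma_0P_v\zeta_q.$$
The first is supported in $\Theta_0$. In the second, $\|\sigma_0P_v\zeta_q\|_\infty\le\varepsilon/3$. A column with $t_q=2\mu$ therefore has entries at least $\mu$ on all $gh\ge s_1$ chosen rows.

In the one-sided model we must also check that all entries are at least $-\varepsilon$. Under (a), this follows from $t_q\ge-\varepsilon/3$. Under (b), we use in addition that $2\mu/(b-1)\le12\mu s_1/d_1\le12c\varepsilon$. Thus (7) applies.

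**Step 3: passing to a Gaussian background.** Put $a=\sqrt g\,\sigma_0$. Then $60Na\le\sqrt{s_1}\,\mu\le c\theta$. By Lemma 2 and the definition of $K$, for $\zeta\sim\gamma$,
$$\mathrm{TV}\big(a\zeta+Z,\ N(0,1+a^2)\big)\le(c\theta)^{2K}\le\frac{(ec^2)^K}{ed_1d_2}\le\frac{c^2}{d_1d_2}. \tag{9}$$
Write $\bar v=v/\|v\|_2$. Given $v$, an observed column under the alternative has the law of
$$\big(\sqrt g\,\|v\|_2t_q+Z\big)\bar v+P_v(a\zeta_q+Z'),$$
where $Z'$ is an independent standard Gaussian vector.

Replace $\gamma$ by $N(0,1)$ in both priors, keeping $\omega$ unchanged. The new law of $t_q$ is still a probability measure, by Lemma 3. Each of the at most $(2hb+1)d_2$ noisy scalar variables involved changes by at most (9) in total variation. The two mixtures therefore change by at most $3c^2$ in total.

**Step 4: the second moment.** The null law of a column is now $N(0,(1+a^2)I)$. Given $v$, the likelihood ratio of a column $y$ is $1+f(\langle y,\bar v\rangle)$, where
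$$f=\frac{\omega'*\varphi}{\varphi_a}.$$
Here $\varphi_a\ge\varphi/\sqrt2$ is the $N(0,1+a^2)$ density, and $\omega'$ is the image of $\omega$ under multiplication by $\sqrt g\,\|v\|_2\le2\sqrt{s_1}$. By (8) and (16),
$$D:=d_2\int f^2\varphi_a\le Cc^2hL.$$
Since $\omega$ annihilates polynomials of degree less than $k$, the Hermite expansion of $f$ starts at degree $k$ or higher.

Let $v'$ be an independent copy of $v$, and put $r=\langle\bar v,\bar v'\rangle$. Normalized Hermite polynomials of degree $i$ in the two directions have correlation $r^i$, and different degrees are orthogonal. The second moment of the mixture likelihood ratio is thus at most
$$\mathbb E\,(1+D|r|^k/d_2)^{d_2}\le\mathbb E\,e^{D|r|^k}. \tag{10}$$

*Case 1: the free model, or condition (b).* Here $k\ge2$. The overlap $r$ is the average of $h$ independent copies of a variable $\xi$ with $|\xi|\le1$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/(b-1)\le2/b$.

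Put $\beta=\log(eb)\ge L/2$. For $|\lambda|\le\beta$,
$$\mathbb Ee^{\lambda\xi}\le1+\frac2b\big(e^{|\lambda|}-1-|\lambda|\big)\le1+\frac{2e\lambda^2}{\beta^2}\le e^{6\lambda^2/\beta}.$$
For $|\lambda|>\beta$, the final bound follows from $|\xi|\le1$. Consequently,
$$\mathbb Ee^{Dr^2}=\mathbb Ee^{\sqrt{2D}\,Zr}\le\Big(1-\frac{24D}{h\beta}\Big)^{-1/2}\le1+Cc^2.$$

*Case 2: condition (a).* Here $hr\sim\mathrm{Bin}(h,1/b)$, so (10) is at most
$$\mathbb Ee^{Dr}\le\exp\Big(\frac hb\big(e^{D/h}-1\big)\Big). \tag{11}$$
With $\alpha'=\alpha/(1+\alpha)$, condition (a) gives $h/b\le4s_1^2/d_1\le4e\cdot e^{-\alpha'L}$. For small $c$, convexity gives $e^{Cc^2L}-1\le(Cc^2/\alpha')e^{\alpha'L}$. Hence (11) is also at most $1+Cc^2$, after changing $C$.

In both cases, Cauchy–Schwarz and Step 3 give $\mathrm{TV}(P_0,P_1)\le Cc$. This is less than $1/2-\eta$ for small $c$, and (7) completes the proof. ∎

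### A.2 Proof of Proposition 2

Set $\mu=c\rho^{\rm sc}$, and assume again that $\mu>\varepsilon$. In this proof, $\theta=\sqrt{s_1}\rho^{\rm sc}$. Let $k$ be the least element of $\mathcal J$ with $B_k(1)<\rho^{\rm sc}$, and let $j$ be its predecessor. As in (8),
$$\theta\le1,\qquad d_2p^2\theta^{2k}\le s_1L,\qquad p(\rho^{\rm sc})^j\le\varepsilon^j\ \text{ if }j\ge1.$$
If $j\ge1$, apply Lemma 3 with $\sigma=\varepsilon/3$ and $\nu_0=U_\sigma$. If $j=0$, apply it with $\nu_0=\delta_0$. Put $\nu_1=\nu_0+\omega$.

Let $f_i$ be the density of $\sqrt{s_1}\,t+Z$ when $t\sim\nu_i$, and let $\Lambda=f_1/f_0$. The law $\nu_0$ is symmetric and $\sqrt{s_1}|t|\le1$ on its support, so $f_0\ge e^{-1/2}\varphi$. By (16),
$$\chi^2:=\int(\Lambda-1)^2f_0\le Cc^2p^2\theta^{2k}.$$
Define $\bar\Lambda(t)=\mathbb E\Lambda(\sqrt{s_1}\,t+Z)$. On the support of $\nu_0$, Cauchy–Schwarz gives $|\bar\Lambda-1|\le e^{3/4}\chi\le1/2$. Also, $\bar\Lambda\nu_0$ is a probability measure.

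**The priors.** Let $b=\lceil d_1^{1/3}\rceil$. Draw $s_1$ disjoint batches of $b$ rows uniformly at random, and let $\Pi$ be their union. Form $S$ by choosing one row uniformly from each batch.

- Under $P_0$, set $\mathbf X_{iq}=t_q\mathbf 1\{i\in\Pi\}$, with independent $t_q\sim\bar\Lambda\nu_0$.
- Under $P_1$, set $\mathbf X_{iq}=t_q\mathbf 1\{i\in S\}$, with independent $t_q\sim\nu_1$.

These priors satisfy the conditions for (7). We regard $P_0$ and $P_1$ as joint laws of all the variables.

**An intermediate law.** Let $y_q(S)=s_1^{-1/2}\sum_{i\in S}\mathbf Y_{iq}$, and define
$$\frac{dP'}{dP_0}=\prod_{q=1}^{d_2}\frac{\Lambda(y_q(S))}{\bar\Lambda(t_q)}.$$
Each factor has conditional mean one given $t_q$, the batches and $S$.

Take two independent choices $S,S'$ from the same batches, and put $r=|S\cap S'|/s_1$. Given $t_q$, the Gaussians $y_q(S)$ and $y_q(S')$ have correlation $r$. The Hermite expansion therefore bounds the mean product of the two corresponding factors by
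$$1+r\int\frac{\operatorname{Var}\Lambda(\sqrt{s_1}\,t+Z)}{\bar\Lambda(t)}\,\nu_0(dt)\le1+2r\chi^2.$$
After averaging over $S$, the likelihood ratio has second moment at most
$$\exp\Big(\frac{s_1}{b}\big(e^{Cc^2L}-1\big)\Big),$$
as in (11). Since $s_1/b\le d_1^{-1/12}$, this tends to one as $d_1\to\infty$ if $c$ is small. The laws of $\mathbf Y$ under $P_0$ and $P'$ are therefore within $o(1)$ in total variation, uniformly in the other parameters.

**Transferring a rejection.** Under $P'$, the variables $y_q(S)$ are independent with density $f_1$. The deviations of the rows in $S$ from their average remain independent Gaussian noise, as do the rows outside $\Pi$. Given $\Pi$ and $S$, the rows outside $\Pi\setminus S$ thus have the same law under $P'$ as under $P_1$.

Under $P_1$ and given $(S,\mathbf Y)$, the set $\Pi\setminus S$ is uniform among subsets of its size in $S^c$. If a row scan rejects, consider the first $J$ with $\Delta_J=1$. It meets $\Pi\setminus S$ with probability at most $bs_1^2/(d_1-s_1)=o(1)$.

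The event that some $J$ disjoint from $\Pi\setminus S$ has $\Delta_J=1$ has the same probability under $P_1$ and $P'$. Hence
$$P_0(\Delta=1)\ge P'(\Delta=1)-o(1)\ge P_1(\Delta=1)-o(1).$$
By the first inequality in (7), the risk exceeds $\eta$ once $d_1$ is large. ∎

## B Proof of upper bound

### B.1 Analysis of the scan test

There are at most $(d_1d_2)^{s_2}$ blocks, and each block average has variance $1/(s_1s_2)$. Reject if some block average exceeds $\varepsilon+C\sqrt{\log(ed_1d_2)/s_1}$. By the Gaussian tail bound, the risk is at most $\eta$ when
$$\mu\ge\varepsilon+2C\sqrt{\log(ed_1d_2)/s_1}.$$
If (4) fails, then $\theta^{-2}\lesssim K$. It follows that $\log(ed_1d_2)\lesssim K^2$ and $s_1^{-1/2}\lesssim\sqrt K\rho$. The displayed condition therefore holds when $\mu$ is a large multiple of $K^2\rho$. From now on, assume (4).

### B.2 The schedule and the estimation error

By (5) and $\theta\le1/4$,
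$$\frac1{d_2}\le\frac{d_2h_tL}{s_2^2}\le(2\theta)^{2j_t}\le\theta^{j_t}. \tag{12}$$
Thus $j_t\le2K$. Since $B_{j_t}(h)>2\rho$ for all $h\le h_{t+1}$, no order is used twice, and so $T\le2K$. For $t<T$, the choice of $h_{t+1}$ also gives
$$B_{j_t}(h_{t+1})\le\sqrt2\,B_{j_t}(h_{t+1}+1)\le3\rho. \tag{13}$$

If stage $t$ is reached, then $|\mathcal L_t|\le e^{9h_tL}$, and $\mathcal L_t$ is independent of the noise used at that stage. At most $e^{18h_tL}$ pairs are compared. By Hoeffding's inequality, with probability at least $1-\eta2^{-j_t-1}$, all of them satisfy
$$|\widehat Q_{j_t}-Q_{j_t}|\le2^{j_t}\sqrt{2d_2\big(18h_tL+\log(2^{j_t+2}/\eta)\big)}\le s_2(A\theta)^{j_t}. \tag{14}$$
The last inequality follows from (12) when $A$ is large.

The orders are distinct. Hence, for any $\mathbf X$, (14) holds at every stage reached with probability at least $1-\eta/2$. We show that the test is correct on this event.

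### B.3 Type I error

Let $\mathbf X\in\Theta_0$. Then $0\le2\Phi(z_q)-1\le4\varepsilon/\tau$.

Fix $t<T$, and write $j=j_t$, $m=\lfloor j/2\rfloor$ and $h=h_{t+1}$. Because this stage is not the last, $m\ge1$ and $\varepsilon>0$.

For the analysis only, draw a set $R$ that contains each row independently with probability $h/s_1$. For $S\in\mathcal L_{t+1}$, put
$$D_q(S)=\frac1h\sum_{i\in S\cap R}\mathbf X_{iq}-x_q(S).$$
The variable $\sqrt h\,D_q(S)/\varepsilon$ is a sum of independent centered terms bounded by one, with total variance at most one. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E\cosh(\sqrt h\,D_q(S)/\varepsilon)\le e$. Hence
$$\mathbb ED_q(S)^{2m}\le e\,(2m)!\,(\varepsilon^2/h)^m.$$
Call $S$ *good* if
$$|R|\le\frac{8hd_1}{s_1},\qquad|S\cap R|\le8h,\qquad\sum_qD_q(S)^{2m}\le8e\,d_2(2m)!\,(\varepsilon^2/h)^m.$$
By Markov's inequality, each $S$ is good with probability at least $5/8$. Fix an $R$ for which at least half of $\mathcal L_{t+1}$ is good.

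Suppose that two distinct good sets satisfy $S\cap R=S'\cap R$. Then $x_q(S)-x_q(S')=D_q(S')-D_q(S)$. Using $1-e^{-y}\le y$, the bound $(2m)!/m^m\le(4K)^{j/2}$ and (13), we obtain
$$Q_j(S,S')\le32e\,\frac{(2m)!}{m^m}\,\frac{d_2\varepsilon^j}{h^m\tau^j}\le32e\,s_2\Big(\frac{2\sqrt K\,B_j(h)}{\tau}\Big)^j\le32e\,s_2\Big(\frac{3\theta}2\Big)^j\le s_2(A\theta)^j.$$
By (14), the two sets are similar. This contradicts the definition of $\mathcal L_{t+1}$.

Good sets therefore have distinct intersections with $R$, and
$$|\mathcal L_{t+1}|\le2\sum_{i\le8h}\binom{\lfloor8hd_1/s_1\rfloor}{i}\le2\Big(\frac{ed_1}{s_1}\Big)^{8h}\le e^{9hL}.$$
So the test does not reject at stage $t$.

At the last stage, with $j=j_T$, every $S$ satisfies
$$Q_j(S,\emptyset)\le d_2(4\varepsilon/\tau)^j=s_2\big(4B_j(1)/\tau\big)^j\le s_2(2\theta)^j.$$
By (14), every member of $\mathcal L_T$ is similar to $\emptyset$, and the test accepts.

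### B.4 Type II error

Let $\mathbf X\in\Theta(\mu)$ have elevated block $S_1\times S_2$, and suppose that the test accepts. By maximality of the lists, there is a chain
$$S^{(1)}=S_1,\quad S^{(2)},\ \dots,\ S^{(T)},\quad S^{(T+1)}=\emptyset$$
in which $S^{(t)}$ and $S^{(t+1)}$ are equal or similar at stage $t$. When they differ, (14) gives
$$Q_{j_t}(S^{(t)},S^{(t+1)})\le3s_2(A\theta)^{j_t}.$$

Every term of (6) is nonnegative. Indeed, odd orders occur only in the one-sided model, where $x_q(\cdot)\ge-\varepsilon$ implies $z_q\ge|u_q|$.

On $[0,1]$ we have $1-e^{-y}\ge y/2$ and $2\Phi(y)-1\ge y/2$. By monotonicity, a column with $|u_q|\ge\delta$ therefore contributes at least
$$\Big(\frac{\delta}{2\sqrt{j_t}}\Big)^{j_t}\ge(8A\theta)^{j_t}.$$
There are at most $3s_28^{-j_t}$ such columns at stage $t$. Since the orders are distinct, there are at most $3s_2/7$ over all stages.

Some $q\in S_2$ thus has $|u_q|<\delta$ at every step of the chain. For this column,
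$$\mu\le x_q(S_1)<T\delta\tau\le192AK^2\rho.$$
This is impossible if $C\ge192A$. Proposition 1 and part 2 of Theorem 1 follow. ∎

## C Additional technical lemmas

We use the identity
$$\int\frac{(\omega*\varphi)^2}{\varphi}=\iint e^{xy}\,\omega(dx)\,\omega(dy)=\sum_{i\ge0}\frac{M_i(\omega)^2}{i!}. \tag{15}$$
It holds for finite signed combinations of compactly supported laws and centered Gaussians of variance less than one.

**Lemma 1.** *Let $\sigma>0$ and $a_0,\dots,a_N\in\mathbb R$. There is a polynomial $w$ with $M_i(wU_\sigma)=a_i$ for $i\le N$ and*
$$\sup_{[-\sigma,\sigma]}|w|\le12^N\max_{i\le N}|a_i|\sigma^{-i}.$$

*Proof.* By scaling, take $\sigma=1$. Let $\lambda$ be the linear functional with $\lambda(x^i)=a_i$, and let $P_i$ be the Legendre polynomials. By orthogonality, $w=\sum_{i\le N}(2i+1)\lambda(P_i)P_i$ has the required moments.

We have $|P_i|\le1$ on $[-1,1]$. The three-term recurrence shows that the absolute values of the coefficients of $P_i$ sum to at most $3^i$. The bound follows from $(N+1)^23^N\le12^N$. ∎

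**Lemma 2.** *For every $N\ge1$ there is a law $\gamma\ge U_1/4$ on $[-60N,60N]$ whose first $N$ moments are those of $N(0,1)$. If $\zeta\sim\gamma$ and $0\le60Na\le1/2$, then*
$$\mathr{}\mathrm{TV}\big(a\zeta+Z,\ N(0,1+a^2)\big)\le(60Na)^N.$$

*Proof.* The part of $N(0,1)$ outside $[-60N,60N]$ has moments of orders $0,\dots,N$ bounded by $\mathbb EZ^{2N}/(60N)^N\le60^{-N}$. By Lemma 1, we may replace it with a measure $wU_1$ having the same moments and $|w|\le1/5$. Since $N(0,1)\ge0.48\,U_1$, this gives $\gamma$.

Put $R=60Na$. The $i$th moments of $a\zeta$ and $aZ$ agree for $i\le N$. For $i>N$, they differ by at most $2R^i\sqrt{i!}$. Cauchy–Schwarz and (15) bound the total variation by $\frac12(\sum_{i>N}4R^{2i})^{1/2}\le R^N$. ∎

**Lemma 3.** *Let $k\in\mathcal J$ have predecessor $j\in\mathcal J\cup\{0\}$. Put $m=\lfloor j/2\rfloor$, and let $\mu>\varepsilon$. If $j\ge1$, suppose that*
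$$0<\sigma\le\varepsilon/3,\qquad p(10^4\mu)^j\le\sigma^{2m}\varepsilon^{j-2m}.$$
*Then there is a compactly supported signed measure $\omega$ with the following properties.*

1. *$M_i(\omega)=0$ for $0\le i<k$, and $|M_i(\omega)|\le p(24\mu)^i$ for $i\ge k$.*
2. *Let $\nu$ be any probability measure with $\nu\ge U_\sigma/4$ if $j\ge1$, and let $\nu=\delta_0$ if $j=0$. Then $\nu+\omega$ is a probability measure with mass at least $p$ at $2\mu$.*
3. *In the one-sided model, $\omega$ is supported in $[-\varepsilon/3,2\mu]$.*

*Proof.* Define
$$\kappa=\begin{cases}p(\delta_{2\mu}+\delta_{-2\mu})&\text{in the free model},\\ p\,\delta_{2\mu}&\text{in the one-sided model with }j\text{ even},\\ p\,\delta_{2\mu}+p(6\mu/\varepsilon)^j\delta_{-\varepsilon/3}&\text{in the one-sided model with }j\text{ odd}.\end{cases}$$
In each case, $|M_i(\kappa)|\le2p(2\mu)^i$ for $i\ge k$. In the first and third cases, $M_{k-1}(\kappa)=0$. If $j=0$, the measure $\omega=\kappa-\kappa(\mathbb R)\delta_0$ has the stated properties, since $p\le1/4$.

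Let $j\ge1$. Among the moments of $\kappa$ of order less than $k$, only those of order at most $2m$ can be nonzero. Since $\sigma\le\varepsilon/3\le2\mu$,
$$\max_{i<k}\frac{|M_i(\kappa)|}{\sigma^i}\le W:=\frac{2p(2\mu)^j}{\sigma^{2m}(\varepsilon/3)^{j-2m}}.$$
Lemma 1 gives a measure $wU_\sigma$ with the same moments as $\kappa$ through order $k-1$, and
$$|w|\le12^{k-1}W\le72\,(24/10^4)^j<1/4.$$
Set $\omega=\kappa-wU_\sigma$. Properties 2 and 3 follow at once. For $i\ge k$, we have $W\sigma^i\le2p(2\mu)^i$, so
$$|M_i(\omega)|\le4\cdot12^{k-1}p(2\mu)^i\le p(24\mu)^i.\qquad∎$$

Suppose now that $\sqrt{s_1}\,\mu\le c\theta$, with $\theta\le1$ and $48c\le1$. Let $\omega'$ be the image of $\omega$ under multiplication by a factor in $(0,2\sqrt{s_1}]$. Then Lemma 3 and (15) give
$$\int\frac{(\omega'*\varphi)^2}{\varphi}\le p^2\sum_{i\ge k}\frac{(48c\theta)^{2i}}{i!}\le2(48c)^2p^2\theta^{2k}. \tag{16}$$

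## D Additional justifications: imbalanced regimes

**Proof of Corollary 1.** The assumptions give $\log(1+d_1/s_1^2)\asymp L$ and $\log(e\binom{d_1}{s_1})\asymp s_1L$. Hence $\psi_{12}\asymp\phi_{21}\asymp\mu_0^2\lesssim\phi_{12}$, and (2) gives $\mu_{\rm KC}\asymp\mu_0$.

The sequence $V_j(s_1)$ increases with $j$, starting with $V_1(s_1)=\mu_0$ and $V_2(s_1)=\mu_1$. Bound (3) from below by taking $h=s_1$. Bound it from above by taking $j=1$ in the one-sided model and $j=2$ in the free model. For $\varepsilon\le p\mu_1$, the bounds coincide and give
$$\rho_+=\mu_0\vee\varepsilon/p,\qquad\rho_\pm=\mu_1.$$
In both models $\theta\le(d_1d_2)^{-\alpha/4}$, so $K$ is bounded and Theorem 1 applies. ∎

**Proof of Corollary 2.** Here
$$B_{2i}(h)=\varepsilon\,n^{1/(2i)}h^{-1/2},\qquad V_{2i}(h)=n^{-1/2}(hL/n^2)^{1/(4i)}.$$
Let $h^*$ be the real solution of $B_{2m}(h)=V_{2m+2}(h)$. The common value is
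$$\rho'=n^{-1/2}\big(\varepsilon^2n^{1/m-1}L\big)^{1/(4m+6)}=n^{-1/2-y+o(1)},\qquad y=\frac{2x+2-1/m}{4m+6}.$$
The assumptions on $x$ give $\frac1{2m+3}\le y<\frac1{2m+2}$. Thus $h^*=n^{2-4(m+1)y+o(1)}$ lies in $[1,n]$ for large $n$.

At $h^*$, every $i\le m$ has $B_{2i}\ge\rho'$, and every $i>m$ has $V_{2i}\ge\rho'$. Rounding $h^*$ shows that $\rho_\pm\gtrsim\rho'$.

Conversely, $B_{2i}(h)\vee V_{2i}(h)\le\rho'$ holds on an interval of the form $n^{a_i+o(1)}\le h\le n^{b_i+o(1)}$, where
$$a_i=2y-2x+1/i,\qquad b_i=2-4iy.$$
We have $a_{m+1}<0$ and $b_1>1$. The intervals for $i=m$ and $i=m+1$ meet at $h^*$. For $i<m$,
$$b_{i+1}-a_i=(m-i)\Big(4y-\frac1{im}\Big)>0.$$
The intervals for $i=1,\dots,m+1$ therefore cover $[1,n]$ when $n$ is large. Since $y<x$, we also have $\varepsilon\le\rho'$, and so $\rho_\pm\le\rho'$. Finally, $K$ is bounded because $y>0$, and Theorem 1 gives the result. ∎
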